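# Condensation in the Entropic JKO Scheme: From Gradient Flows to Coalescing Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse JKO learning, as formulated by Andrade, Peyré and Poon, assumes that successive snapshots are linked by a JKO step of size $\tau$ whose transport cost is regularized by $\epsilon$ times the mutual information. We ask which dynamics this model generates when it is iterated, and show that the answer depends on $\ell^2=\lim\epsilon\log(1/\tau)$. If $\ell$ exceeds the diameter of the data, in particular if $\epsilon$ is fixed, the population collapses to a single particle. For convex potentials we find the exact worst-case number of steps to collapse. If $0<\ell<\infty$, every compactly supported measure condenses instantly into finitely many $\ell$-separated particles, and we derive their equations of motion. For nondegenerate atomic data, the particles follow the gradient flow and merge at their barycenter upon contact. Without a potential, this is centroid-linkage clustering. If $\ell=0$, the Wasserstein gradient flow is recovered whenever the initial support has zero length, whereas a circle already requires $\epsilon=o(\tau)$. The main tool is a monotonicity property of the dual variables, which controls supports regardless of the masses they carry. We deduce that, at fixed $\epsilon$, the number of snapshots that inform the KL-sharpened Fenchel–Young loss stays bounded as $\tau\to0$.

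## 1 Introduction

The Jordan–Kinderlehrer–Otto (JKO) scheme [14] is a common model for populations observed through snapshots. Andrade, Peyré and Poon [1] prove that a potential $V$ can be learned at the parametric rate from samples of measures obeying its entropic version

$$
\mu^{k+1}\in\operatorname*{argmin}_{\mu}\Big\{\int V\,d\mu+\frac1\tau W_{2,\epsilon}^2(\mu,\mu^k)\Big\},\tag{1}
$$

where

$$
W_{2,\epsilon}^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2d\pi+\epsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu).
$$

Their guarantee concerns a single step. This paper asks what a whole trajectory of (1) looks like, and what it converges to as $\tau\to0$. For compactly supported initial measures we obtain the following picture.

| Regime | Initial support | Limit |
|---|---|---|
| $\epsilon/\tau\to0$ | arbitrary | the gradient flow |
| $\epsilon\log(1/\tau)\to0$ | zero length | the gradient flow |
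| $\epsilon\log(1/\tau)\to\ell^2\in(0,\infty)$ | arbitrary | finitely many $\ell$-separated particles |
| $\liminf\epsilon\log(1/\tau)>D^2$ | diameter $D$ | a single particle |

The obstacle is that each step of (1) is a deconvolution, so the iteration resembles a backward heat equation and has no smoothing to exploit. We therefore study the dual variables. They are positive measures with the same supports as the snapshots, but they give weight close to one to each isolated atom that survives the step, however light it is. By symmetry of the cost, these measures satisfy a monotonicity inequality from one step to the next. This bounds the total time during which the support can contain two nearby points.

### 1.1 Previous works

**Entropic JKO schemes.** Peyré [17] introduced entropic regularization into the JKO scheme, with the Lebesgue measure as reference. Carlier, Duval, Peyré and Schmitzer [6] proved convergence to the gradient flow when $\epsilon|\log\epsilon|=O(\tau^2)$. Baradat, Hraivoronska and Santambrogio [3] relaxed this to $\epsilon=o(\tau)$ and showed that a positive ratio $\epsilon/\tau$ adds diffusion. Baradat and Cherf [2] obtained rates. The reference measure in (1) depends on the unknown, so these results do not apply to it. The closest work is that of Hardion and Lavenant [10]. They write down (1), note that it does not yield a continuous curve at fixed $\epsilon$, and analyze a debiased scheme instead. To our knowledge, the limits of (1) itself have not been described.

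**Deconvolution and rate–distortion.** One step of (1) is a rate–distortion problem, or equivalently a nonparametric maximum-likelihood problem; see Rigollet and Weed [20] and Yang, Eckstein, Nutz and Mandt [23]. Its optimality conditions are classical [15]. Feydy et al. [8] observed that such a step shrinks measures, and Janati, Cuturi and Gramfort [12] computed this effect for Gaussians. On the line, compactly supported data produce finitely many atoms, as studied by Rose [21], Polyanskiy and Wu [19], and Polyanskiy and Sellke [18]. In higher dimension this fails for radial data. We show that iteration restores finiteness in every dimension and also separates the atoms.

**Clustering dynamics.** Geshkovski, Koubbi, Polyanskiy and Rigollet [9] proved exponentially slow motion for self-attention, and Bruno, Pasqualotto and Agazzi [5] identified a phase in which the closest pair of clusters merges. Huguet et al. [11] relate diffusion condensation to centroid-based hierarchical clustering. Our critical regime shares the closest-pair mechanism of these works. They start from an explicit rule for moving particles. In (1), the existence of particles has to be proved, and the particles exchange mass.

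### 1.2 Contributions

Two non-asymptotic estimates come first, and the limits are deduced from them.

- **Collapse.** Theorem 3 gives a sharp, dimension-free recursion for the diameter of the support. Corollary 4 deduces the exact worst-case collapse time and the limit at fixed $\epsilon$.
- **Separation.** Theorem 6 shows that, for any initial measure, at most $C\epsilon^{-1-d/2}e^{L^2/\epsilon}$ snapshots have two support points within distance $L$.
- **Continuous-time limits.** Theorem 7 gives necessary and sufficient conditions for recovering the gradient flow, for thin supports and for radial data. Theorems 8 and 11 describe the critical regime.
- **Inverse JKO learning.** Corollary 12 bounds the number of snapshots to which the recovery guarantee of [1] can apply, and identifies information that sharpening discards.

## 2 The entropic JKO scheme

This section rewrites one step of the scheme as a backward Markov kernel and works out two examples that will show the sharpness of our estimates.

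**Setting.** The potential $V:\mathbb R^d\to\mathbb R$ has a $\Lambda$-Lipschitz gradient, $\tau\le1/2$ and $\tau\Lambda\le1$. The measure $\mu^0$ is supported in $B(0,R_0)$, and (1) is posed over probability measures with finite second moment. We do not assume uniqueness: a trajectory is any sequence of minimizers. We fix a horizon $T$. Constants $c,C>0$ depend only on $d,V,R_0,T$ unless stated otherwise.

**Notation.** Let $S_k=\operatorname{supp}\mu^k$, and set

$$
D_k=\operatorname{diam}S_k,\qquad s_k=\inf\{|x-x'|:x\ne x'\in S_k\},
$$

with $s_k=\infty$ for a singleton. With the normalization of (1), the gradient flow $\Phi_t$ is the flow of $\dot x=-\frac12\nabla V(x)$. The map $G=\mathrm{Id}+\frac\tau2\nabla V$ is a bijection. Its inverse is the implicit Euler step and is $(1+\tau\Lambda)$-Lipschitz, and $G^{-k}=\Phi_{k\tau}+O(\tau)$ on bounded sets for $k\tau\le T$. Finally, define the symmetric kernel

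$$
K(x,y)=\exp\Big(-\frac{|x-y|^2+\tau V(x)+\tau V(y)}\epsilon\Big),\qquad K\mu(y)=\int K(x,y)\,d\mu(x).
$$

### 2.1 Optimality conditions

We begin with the classical characterization [15, 20], adapted to the presence of $V$.

**Proposition 1 (One step).** *If $\mu^k$ is compactly supported, then (1) has a minimizer. A probability measure $\mu^{k+1}$ is a minimizer if and only if*

$$
\sigma_k:=\frac{\mu^k}{K\mu^{k+1}}\quad\text{satisfies}\quad K\sigma_k\le1\ \text{ on }\mathbb R^d.\tag{2}
$$

*In this case $S_{k+1}$ is compact and $K\sigma_k=1$ on $S_{k+1}$. Thus $P_k(x,dy)=K(x,y)\sigma_k(dy)$ is a Markov kernel from $S_{k+1}$ to $S_k$. The unique optimal coupling of $\mu^{k+1}$ and $\mu^k$ is $\mu^{k+1}(dx)P_k(x,dy)$.*

*Proof.* Write $\nu=\mu^k$, $\mathcal L(\mu)=\int\log K\mu\,d\nu$ and $\pi_\mu=K(x,y)\mu(dx)\nu(dy)/K\mu(y)$. For $\pi\in\Pi(\mu,\nu)$,

$$
\tau\!\int V\,d(\mu+\nu)+\int|x-y|^2d\pi+\epsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)=\epsilon\,\mathrm{KL}(\pi\mid\pi_\mu)-\epsilon\mathcal L(\mu).
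$$

Since $\tau\Lambda\le1$, the function $K(\cdot,y)$ vanishes at infinity, uniformly in $y\in S_k$. By vague compactness and Fatou's lemma, $\mathcal L$ has a maximizer among sub-probability measures, and this maximizer has mass one.

By concavity, $\mu$ maximizes $\mathcal L$ exactly when its derivative in every direction $\delta_x-\mu$ is nonpositive. With $\sigma=\nu/K\mu$, this reads $K\sigma\le1$. As $\int K\sigma\,d\mu=1$, the continuous function $K\sigma$ then equals one on $\operatorname{supp}\mu$. Hence this support is compact and $\pi_\mu\in\Pi(\mu,\nu)$. The displayed quantity is therefore minimal exactly when $\mu$ maximizes $\mathcal L$ and $\pi=\pi_\mu$. ∎

**Lemma 2 (Backward kernel).** *Let $x\in S_{k+1}$, $Y\sim P_k(x,\cdot)$ and $\xi=Y-G(x)$. Then $\mathbb Ee^{v\cdot\xi}\le e^{\epsilon|v|^2/2}$ for all $v\in\mathbb R^d$. In particular,*

$$
\mathbb E\xi=0,\quad\mathbb E|\xi|^2\le d\epsilon,\quad\mathbb E|\xi|^4\le C\epsilon^2,\quad\mathbb P(|\xi|>r)\le2de^{-r^2/(2d\epsilon)}.\tag{3}
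$$

*If $S_{k+1}$ contains a point at distance $L>0$ from $x$, then*

$$
\mathbb E|\xi|^2\ge\frac{L^2}{4(e^{5L^2/\epsilon}-1)}.\tag{4}
$$

*Proof.* For $h\in\mathbb R^d$, we have

$$
f_h:=\frac{K(x+h,Y)}{K(x,Y)}=\exp\frac{2h\cdot\xi-\varrho(h)}\epsilon,
$$

where $\varrho(h)=|h|^2+\tau\big(V(x+h)-V(x)-h\cdot\nabla V(x)\big)$ lies in $[\frac12|h|^2,\frac32|h|^2]$. Now $\mathbb Ef_h=K\sigma_k(x+h)\le1$. Taking $h=\epsilon v/2$ gives the sub-Gaussian bound, and (3) follows.

If $x+h\in S_{k+1}$ and $|h|=L$, then $f_h$ is the density of $P_k(x+h,\cdot)$ with respect to $P_k(x,\cdot)$. Moreover $\mathbb Ef_h^2\le e^{(\varrho(2h)-2\varrho(h))/\epsilon}\le e^{5L^2/\epsilon}$. As in the Hammersley–Chapman–Robbins bound, Cauchy–Schwarz gives

$$
L^2/4\le|G(x+h)-G(x)|^2=|\mathbb E[\xi(f_h-1)]|^2\le\mathbb E|\xi|^2\,(e^{5L^2/\epsilon}-1).\qquad∎
$$

Since $\mathbb E\xi=0$, we have $G(S_{k+1})\subset\operatorname{conv}S_k$. By Grönwall's lemma, all supports up to time $T+1$ lie in a fixed ball $B(0,R)$. Posing (1) on a compact domain containing this ball, as in [1], therefore gives the same trajectories. We also record that

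$$
K(x,y)=e^{O(\tau/\epsilon)}e^{-|x-y|^2/\epsilon}\qquad\text{for }x,y\in B(0,R).\tag{5}
$$

### 2.2 Examples

**Running example: two atoms.** For $|\lambda|\le\Lambda$, define

$$
\Psi_\lambda(D)=\max\Big\{z\ge0:\ \Big(1+\frac{\tau\lambda}2\Big)z\le D\tanh\frac{Dz}{2\epsilon}\Big\}.
$$

By concavity, the set in braces is an interval. The map $\Psi_\lambda$ is nondecreasing, and it vanishes exactly when $D^2\le(2+\tau\lambda)\epsilon$.

Take $V=\lambda|x|^2/2$ and $\mu^k=\frac12(\delta_{De/2}+\delta_{-De/2})$ with $|e|=1$. For any even candidate $\mu^{k+1}$, the function $K\sigma_k$ is proportional to

$$
\exp\big(-(1+\tau\lambda/2)|x|^2/\epsilon\big)\cosh(D\,e\cdot x/\epsilon).
$$

Its maximizers are $\pm\Psi_\lambda(D)e/2$. Put mass $1/2$ on each of them. Since $\int K\sigma_k\,d\mu^{k+1}=1$, condition (2) holds. This gives a trajectory with $D_{k+1}=\Psi_\lambda(D_k)$.

**Running example: radial data.** Let $d\ge2$ and $V=0$, and let $\mu^k$ be rotation invariant. Averaging a maximizer of $\mathcal L$ over rotations gives a radial minimizer $\mu^{k+1}$, so radial trajectories exist. Each $x\in S_{k+1}\setminus\{0\}$ is a critical point of the radial function $K\sigma_k$. Hence $\partial_e^2K\sigma_k(x)=0$ for every unit vector $e\perp x$, which means $\mathbb E(e\cdot\xi)^2=\epsilon/2$. Consequently,

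$$
\int|x|^2d\mu^k-\int|x|^2d\mu^{k+1}\ge\frac{(d-1)\epsilon}2\,\mu^{k+1}(\mathbb R^d\setminus\{0\}).\tag{6}
$$

## 3 Condensation

We now control the largest and the smallest distance in the support. Neither estimate depends on how the mass is distributed.

### 3.1 Collapse to a single particle

Among all measures of a given diameter, in all dimensions, two equal atoms contract the most slowly.

**Theorem 3 (Sharp contraction).** *If $V-\lambda|\cdot|^2/2$ is convex, with $|\lambda|\le\Lambda$, then every trajectory satisfies $D_{k+1}\le\Psi_\lambda(D_k)$. Equality holds at every step in the two-atom example.*

*Proof.* Let $x,x'\in S_{k+1}$ be at distance $L$. The density $f$ of $P_k(x',\cdot)$ with respect to $P_k(x,\cdot)$ is proportional to $e^{2(x'-x)\cdot y/\epsilon}$. It takes values in an interval $[a,b]\ni1$ with $b/a\le e^{2LD_k/\epsilon}$.

We use the known comparison between total variation and Hilbert's projective metric [4, 7]. If $a<b$, bounding $(f-1)_+$ by its chord on $[a,b]$ and using $1+ab\ge2\sqrt{ab}$ gives

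$$
\mathbb E(f-1)_+\le\frac{(b-1)(1-a)}{b-a}\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\le\tanh\frac{LD_k}{2\epsilon}.
$$

The resulting bound is trivial if $a=b$. The two measures are carried by $S_k$ and have means $G(x)$ and $G(x')$. Therefore

$$
(1+\tau\lambda/2)L\le|G(x')-G(x)|\le D_k\tanh\frac{LD_k}{2\epsilon}.\qquad∎
$$

**Corollary 4 (Collapse).** *Let $u=D_0^2/\epsilon$, and let $k_*(u)$ be the first $k$ for which the iterate $\Psi_0^k(D_0)$ vanishes.*

1. *If $V$ is convex, then $\mu^k$ is a Dirac mass for all $k\ge k_*(u)$. This bound is attained, and $k_*(u)\sim e^u/(4u)$ as $u\to\infty$.*
2. *For general $V$, if $\tau\Lambda\le e^{-u}$, then $\mu^k$ is a Dirac mass for all $k\ge2+e^u\log_+u$.*
3. *If $\tau\to0$ and $\liminf\epsilon\log(1/\tau)>D_0^2$, then $\mu^{\lfloor t/\tau\rfloor}\rightharpoonup\delta_{\Phi_t(\bar x)}$ for every $t>0$, where $\bar x$ is the mean of $\mu^0$.*

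*Proof.* (1) By Theorem 3 and the monotonicity of $\Psi_0$, only $k_*$ remains to be estimated. One iteration maps $u$ to the largest root $u'$ of $u'=u\tanh^2(\sqrt{uu'}/2)$. Thus $u'=0$ for $u\le2$, and

$$
u-u'=\frac u{\cosh^2(\sqrt{uu'}/2)}\ge\frac u{\cosh^2(u/2)}.
$$

So $k_*$ is bounded on bounded sets. For large $u$, the inequality $u/4\le u\tanh^2(u/4)$ gives $u'\ge u/4$. The display then gives $u-u'\le4ue^{-u/2}$, and in turn $u-u'=(4+o(1))ue^{-u}$. Hence $e^u/(4u)$ decreases by $1+o(1)$ per iteration.

(2) Take $\lambda=-\Lambda$. Since $\tanh(u/2)\le1-e^{-u}$,

$$
\theta:=\frac{\tanh(u/2)}{1-\tau\Lambda/2}\le1-\frac{e^{-u}}2.
$$

Hence $\Psi_\lambda(D_0)\le D_0$, so $D_k\le D_0$ for all $k$. Theorem 3 then yields $D_{k+1}\le\theta D_k$. For $k\ge e^u\log_+u$ we get $D_k^2\le\epsilon$, and so $D_{k+1}=0$.

(3) Eventually $e^u\le\tau^{-\beta}$ for some $\beta<1$. By (2), collapse occurs within $o(1/\tau)$ steps. The mean moves by $O(\tau)$ per step, and a Dirac mass moves by $G^{-1}$. ∎

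### 3.2 A separation principle

The constraint (2) for step $k+1$ can be read, by symmetry of $K$, as a statement about the kernel of step $k$. Write $N_k=\sigma_k(\mathbb R^d)$. This quantity acts as an effective number of particles.

**Lemma 5 (Dual monotonicity).** *For every $k$, we have $\sigma_{k+1}P_k\le\sigma_k$ as measures, and hence $N_{k+1}\le N_k$. If $\tau\le\epsilon\le1$, then $N_0\le C\epsilon^{-d/2}$.*

*Proof.* The measure $\sigma_{k+1}$ is carried by $S_{k+1}$, where $P_k$ is Markov. Moreover $\sigma_{k+1}P_k=(K\sigma_{k+1})\,\sigma_k\le\sigma_k$. For the last claim, (2) and (5) give $\sigma_0(B(z,\sqrt\epsilon))\le C$ for every $z\in B(0,R)$, and $C\epsilon^{-d/2}$ such balls cover $S_0$. ∎

**Theorem 6 (Separation).** *If $\tau\le\epsilon\le1$, then every trajectory satisfies*

$$
\sum_{0\le k\le T/\tau}e^{-s_k^2/\epsilon}\le C\epsilon^{-1-d/2}.
$$

*In particular, for every $L>0$, all but $C\epsilon^{-1-d/2}e^{L^2/\epsilon}$ of these snapshots consist of at most $(1+2R/L)^d$ atoms, at mutual distances greater than $L$.*

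*Proof.* We bound from above and from below the quantity

$$
I_k=\iint|y-z|^2K(y,z)\,\sigma_{k+1}(dy)\,\sigma_k(dz).
$$

*Upper bound.* For $y\in S_{k+1}$, Lemma 2 gives

$$
\int|z-y|^2P_k(y,dz)=\int|z|^2P_k(y,dz)-|y|^2-\tau\,y\cdot\nabla V(y).
$$

Integrating against $\sigma_{k+1}$ and using Lemma 5, we find

$$
I_k\le\int|z|^2d\sigma_k-\int|y|^2d\sigma_{k+1}+C\tau N_0.
$$

The sum telescopes, so $\sum_{k\le T/\tau}I_k\le CN_0\le C\epsilon^{-d/2}$.

*Lower bound.* Let $x\ne x'\in S_{k+2}$ be at distance $L$. Draw independently $Y\sim P_{k+1}(x,\cdot)$ and $Z\sim P_{k+1}P_k(x',\cdot)$, and put $Q=|Y-Z|^2$. By (5), the laws of $Y$ and $Z$ are at most $C\sigma_{k+1}$ and $C\sigma_k$. Thus

$$
I_k\ge c\,\mathbb E[Qe^{-Q/\epsilon}].
$$

By (3) and $\tau\le\epsilon$, the vector $\zeta=Y-Z-(x-x')$ satisfies $|\mathbb E\zeta|\le C\epsilon$ and $\mathbb E|\zeta|^4\le C\epsilon^2$. Expanding $Q=L^2+2(x-x')\cdot\zeta+|\zeta|^2$ gives

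$$
|\mathbb EQ-L^2|\le C_1\epsilon,\qquad\operatorname{Var}Q\le C\epsilon(L^2+\epsilon).
$$

We claim that $\mathbb EQ\ge c(L^2+\epsilon)$. This is immediate if $L^2\ge2C_1\epsilon$. Otherwise, independence and (4) give $\mathbb EQ\ge\mathbb E|Y-\mathbb EY|^2\ge c\epsilon$.

It follows that $\mathbb E[Q^2]/\mathbb EQ\le L^2+C\epsilon$. Jensen's inequality under the size-biased law of $Q$ now yields

$$
\mathbb E[Qe^{-Q/\epsilon}]\ge\mathbb EQ\cdot\exp\Big(-\frac{\mathbb E[Q^2]}{\epsilon\,\mathbb EQ}\Big)\ge c\,\epsilon\,e^{-L^2/\epsilon}.
$$

Taking the supremum over pairs gives $I_k\ge c\epsilon e^{-s_{k+2}^2/\epsilon}$. We sum this and bound the terms involving $s_0$ and $s_1$ by one. The count of atoms is the volume bound for an $L$-separated subset of $B(0,R)$. ∎

**Comments on the estimate.** The exponent is optimal: by Corollary 4, two atoms at distance $L$ stay distinct for about $\epsilon e^{L^2/\epsilon}/(4L^2)$ steps when $V=0$. A polynomial prefactor is also necessary. On a radial trajectory with $\mu^0\ne\delta_0$, the second moment drops by at most $d\epsilon$ per step, so $s_k=0$ for at least of order $1/\epsilon$ steps. We do not claim that the power $1+d/2$ is optimal.

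## 4 Continuous-time limits

Theorem 6 says that two points at distance $L$ cannot coexist for much more than $e^{L^2/\epsilon}$ steps. A unit of time contains $1/\tau$ steps, so the relevant length is $\sqrt{\epsilon\log(1/\tau)}$. We treat the cases where it tends to zero and to a positive limit, and then return to the inverse problem.

### 4.1 Application 1: Recovering the gradient flow

Let $\mathcal E=\max_{k\le T/\tau}W_2\big(\mu^k,(\Phi_{k\tau})_\#\mu^0\big)$, and let $\mathcal H^1$ denote the one-dimensional Hausdorff measure.

**Theorem 7 (Consistency thresholds).** *If $S_0$ is covered by $n$ closed balls of radii $r_i\ge0$, then*

$$
\mathcal E\le C\min\Big\{\tau+\sqrt{\epsilon/\tau},\ \ \sum_{i=1}^nr_i+n\big(\tau+\sqrt{\epsilon\log(1/\tau)}\big)\Big\}.\tag{7}
$$

*Moreover, as $\epsilon,\tau\to0$:*

1. *If $S_0$ is infinite and $\mathcal H^1(S_0)=0$, then $\mathcal E\to0$ if and only if $\epsilon\log(1/\tau)\to0$.*
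2. *Along radial trajectories with $d\ge2$, $V=0$ and $\mu^0\ne\delta_0$, we have $\mathcal E\to0$ if and only if $\epsilon/\tau\to0$.*

The uniform measure on a circle in the plane shows that $\mathcal H^1(S_0)=0$ cannot be relaxed to $\mathcal H^1(S_0)<\infty$.

*Proof.* Fix $k\le T/\tau$. Draw $X_k\sim\mu^k$, and then $X_j\sim P_j(X_{j+1},\cdot)$ for $j=k-1,\dots,0$. Then $X_0\sim\mu^0$, so it suffices to estimate $X_k-G^{-k}(X_0)$ in $L^2$.

*First bound.* Set $e_j=X_j-G^{k-j}(X_k)$. By (3),

$$
\mathbb E|e_j|^2\le(1+\tau\Lambda/2)^2\,\mathbb E|e_{j+1}|^2+d\epsilon.
$$

Hence $\mathbb E|e_0|^2\le C\epsilon/\tau$, and we conclude because $G^{-k}$ is $C$-Lipschitz.

*Second bound.* By (3), we can choose $h=C_2(\tau+\sqrt{\epsilon\log(1/\tau)})$, with $C_2\ge1$, such that $P_j(x,\{|y-x|>h\})\le\tau^3$ for all $j<k$ and $x\in S_{j+1}$.

We use the ball-merging device of Jerrard [13] and Sandier [22]. Give a finite family of closed balls $B(z,r)$ the size $\sum(r+h)$, and call it separated if the enlarged balls $B(z,r+h)$ are disjoint. Two intersecting balls fit in a ball whose radius is the sum of their radii. Applying this to the enlarged balls, any family can be merged into a separated one without increasing its size.

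Let $\mathcal B_0$ be obtained in this way from the given cover. Suppose that $\mathcal B_j$ is separated and covers $S_j$. To each $B=B(z,r)\in\mathcal B_j$ associate

$$
B'=B\big(G^{-1}(z),(1+\tau\Lambda)(r+2R\tau^3)\big)\supset G^{-1}(B).
$$

Suppose that $x\in S_{j+1}$ is within $h$ of $B$. By separation, every point of $S_j$ within $h$ of $x$ lies in $B$, so $P_j(x,B)\ge1-\tau^3$. The mean $G(x)$ is then within $2R\tau^3$ of $B$, and so $x\in B'$.

Every point of $S_{j+1}$ is within $h$ of $S_j$, so the balls $B'$ cover $S_{j+1}$. Merge them to obtain $\mathcal B_{j+1}$. Since $h\ge\tau$, the size grows by a factor at most $1+C\tau$.

With probability at least $1-T\tau^2$, all increments of the chain are at most $h$. On this event, by induction, $X_j$ and $G^{-j}(X_0)$ lie in a common ball of $\mathcal B_j$ for every $j$. Off this event their distance is at most $C$. This proves (7).

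*Claim 1.* A compact $\mathcal H^1$-null set has finite covers with $\sum r_i$ arbitrarily small, so (7) gives sufficiency. Conversely, suppose that $\epsilon\log(1/\tau)\ge2L^2>0$ along a subsequence. Theorem 6 provides steps $k=o(1/\tau)$ at which $\mu^k$ has at most $(1+2R/L)^d$ atoms. Such measures cannot converge to $\mu^0$.

*Claim 2.* Sufficiency is (7). If $\mathcal E\to0$, the second moments converge uniformly to that of $\mu^0$, so the masses $\mu^k(\mathbb R^d\setminus\{0\})$ stay bounded below. Summing (6) gives $\epsilon/\tau\to0$. ∎

### 4.2 Application 2: The critical regime

In this subsection and in the appendices, we consider a sequence of parameters with

$$
\epsilon\to0,\qquad\epsilon\log(1/\tau)\to\ell^2\in(0,\infty),
$$

and constants may depend on $\ell$. Theorem 6 implies that

$$
\#\{k\le T/\tau:\ s_k\le L\}=o(1/\tau)\qquad\text{for every }L<\ell.\tag{8}
$$

#### 4.2.1 Arbitrary initial measures

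Write $\mu\preceq\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all convex Lipschitz $f$.

**Theorem 8 (Particle limit).** *Let $\mu^0$ be any compactly supported probability measure. Along a subsequence, $(0,T)$ is cut at finitely many times into open intervals with the following properties.*

1. *Each interval has a particle number $n$, which strictly decreases from one interval to the next. On each compact subinterval, $\mu^{\lfloor t/\tau\rfloor}$ has exactly $n$ atoms for small $\epsilon$. Their positions and masses converge uniformly to Lipschitz functions $x_i(t)$ and $m_i(t)\ge0$, with $|x_i-x_j|\ge\ell$ for $i\ne j$.*
2. *There are bounded measurable functions $a_{ij}=a_{ji}\ge0$, vanishing unless $|x_i-x_j|=\ell$, such that almost everywhere*
$$
\dot x_i=-\tfrac12\nabla V(x_i)+\sum_ja_{ij}(x_j-x_i),\qquad\dot m_i=\sum_ja_{ij}(m_i-m_j).\tag{9}
$$
*If $V$ is convex, then $a_{ij}=0$.*
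3. *The curve $\mu_t=\sum_im_i(t)\delta_{x_i(t)}$ satisfies $\mu_{0+}\preceq\mu^0$, and $\mu_{t+}\preceq\mu_{t-}$ at each cutting time $t$. The latter is an equality unless two of the points $x_i(t-)$ are at distance $\ell$.*

The position equation in (9) is a time reversal of the hard-sphere model of Maury and Venel [16]: particles in contact attract each other. The same contact moves mass from the lighter particle to the heavier one.

The contact terms do occur. For $V=-|x|^2/2$ and $\tau=4/(1+e^{\ell^2/\epsilon})$, we have $\Psi_{-1}(\ell)=\ell$. The two-atom example with $D=\ell$ is then stationary, with $a_{12}=1/4$.

The proof rests on an expansion of one step for separated supports, established in Appendix A.

**Proposition 9 (Dilute step).** *Suppose that $s_k\ge\ell/3$, and write $S_k=\{y_1,\dots,y_n\}$. Set*

$$
w_{ij}=\mathbf 1_{i\ne j}\,e^{-|y_i-y_j|^2/\epsilon},\qquad U_k=\sum_{i,j}w_{ij},\qquad\omega_k=\frac{U_k+\tau}\epsilon.
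$$

*The following hold for small $\epsilon$, uniformly over such steps.*

- *(a) Each point of $S_{k+1}$ is within $C(U_k+\tau)$ of some $y_i$, and each $y_i$ has at most one such successor $x_i$.*
- *(b) $\#S_{k+1}-C\omega_k\le N_k\le\#S_k+C\tau/\epsilon$.*
- *(c) If $\#S_{k+1}=n$, then $N_k\le n+C\tau/\epsilon-U_k/2$. Moreover $P_k(x_i,\{y_j\})=(1+O(\omega_k))w_{ij}$ for $i\ne j$, and*
$$
x_i-y_i=-\tfrac\tau2\nabla V(y_i)+\sum_jw_{ij}(y_j-y_i)+O\big(\omega_k(U_k+\tau)\big).\tag{10}
$$
- *(d) There is a constant $\kappa>0$ such that, if $\#S_{k+1}=n$ and $U_k\ge\kappa\tau$, then $U_{k+1}\ge U_k+cU_k^2/\epsilon$. If $V$ is convex, any fixed $\kappa>0$ works.*

*Proof of Theorem 8.* **Counting particles.** The integers $n_k=\lfloor N_k+\sqrt\tau\rfloor$ are nonincreasing by Lemma 5. Call a step wide if $s_k\ge3\ell/4$. At a wide step, $\omega_k\le\tau^{9/16+o(1)}=o(\sqrt\tau)$. Thus (b) gives

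$$
n_k\le\#S_k\ \text{ if }s_k\ge\ell/3,\qquad n_k\ge\#S_{k+1}\ \text{ if }k\text{ is wide}.\tag{11}
$$

By (8), all but $o(1/\tau)$ steps are wide, so $n_k\le C$ after a time $o(1)$. Along a subsequence, the jump times of $n_k$ therefore converge to finitely many points. On compact subsets of each resulting interval, $n_{\lfloor t/\tau\rfloor}$ is eventually equal to a constant $n$. Fix times $t_1<t_2<t_3<t_4$ in one such interval.

**Persistence of the particles.** By (8), there are two consecutive wide steps $k_0-1$ and $k_0$ with times in $[t_1,t_2]$. Then (11) gives $\#S_{k_0}=n$. We show by induction that $\#S_k=n$ and $s_k\ge\ell/2$ for $k_0\le k\le t_4/\tau$.

If this holds at step $k$, two applications of (a), together with (11), give $s_{k+1},s_{k+2}\ge\ell/3$ and

$$
n=n_{k+2}\le\#S_{k+2}\le\#S_{k+1}\le n.
$$

So (c) applies at step $k+1$, and

$$
n-\sqrt\tau\le N_{k+1}\le n+C\tau/\epsilon-U_{k+1}/2.
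$$

Hence $U_{k+1}\le4\sqrt\tau$ and $s_{k+1}^2\ge\ell^2/2-o(1)$, which closes the induction.

**Bounded contact forces.** Suppose that $U_k\ge\kappa\tau$ for some $k$ with $k\tau\in[t_2,t_3]$. By (d), $U$ increases from then until time $t_4$. Since $U=o(\epsilon)$, its reciprocal decreases by at least $c/(2\epsilon)$ per step. It would become negative within $O(\epsilon/\tau)=o(1/\tau)$ steps, which is impossible. Thus $U_k<\kappa\tau$ on $[t_2,t_3]$, and $s_k\ge\ell-o(1)$ there. For convex $V$, we get $U_k=o(\tau)$.

**Passing to the limit.** Label the atoms by succession, and call their masses $m_i^k$. From $\mu^k=\mu^{k+1}P_k$ and (c),

$$
m_i^{k+1}-m_i^k=\sum_jw_{ij}(m_i^{k+1}-m_j^{k+1})+o(\tau).
$$

By this and (10), positions and masses move by at most $C\tau$ per step. We extract uniform limits by Arzelà–Ascoli, and weak-$*$ limits $a_{ij}$ of $w_{ij}/\tau$ in $L^\infty$. Summing the two recursions over time gives (9). Where $|x_i-x_j|>\ell$, we have $w_{ij}/\tau\to0$. A diagonal extraction exhausts the interval. The Lipschitz bound does not depend on $[t_2,t_3]$, so one-sided limits exist at the endpoints.

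**Jumps.** For convex $1$-Lipschitz $f$, Jensen's inequality gives

$$
\int f\,d\mu^k\ge\int f\circ G\,d\mu^{k+1}\ge\int f\,d\mu^{k+1}-C\tau.
$$

This proves the order relations. If all distances at time $t-$ exceed $\ell$, then Lemma 14 of Appendix B, started slightly before $t$, shows that $\mu_{t+}=\mu_{t-}$. ∎

#### 4.2.2 Atomic initial measures

For atomic data we can also identify the jumps, so no subsequence is needed.

**Definition 10 (Coalescing flow).** Starting from a finitely supported measure, repeat the following rule.

- If all distances between atoms exceed $\ell$, move the atoms by $\Phi$ until the smallest distance equals $\ell$.
- Otherwise, instantly replace the closest pair by one atom at its barycenter, carrying its total mass.

The resulting curve $(\nu_t)$ is *nondegenerate* if two conditions hold at each merger in $[0,T]$. The closest pair $x_1,x_2$ is unique, and if $|x_1-x_2|=\ell$, then

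$$
(x_1-x_2)\cdot(\nabla V(x_1)-\nabla V(x_2))>0.\tag{12}
$$

These conditions exclude ties and grazing contacts. Condition (12) is automatic for strictly convex $V$.

**Theorem 11 (Coalescing limit).** *If $\mu^0$ is finitely supported and its coalescing flow is nondegenerate, then $\mu^{\lfloor t/\tau\rfloor}\rightharpoonup\nu_t$ for every $t\in(0,T]$ that is not a merger time.*

*Proof.* Consider a configuration of distinct points $x_i$ with masses $m_i\ge0$. Say that steps $k=k(\epsilon)$ *track* it at time $t$ if

$$
k\tau\to t,\qquad\mu^k\rightharpoonup\sum_im_i\delta_{x_i},\qquad\max_{y\in S_k}\min_i|y-x_i|\to0.
$$

The steps $k=0$ track $\mu^0$. Lemma 14 propagates tracking along the flow to any time before the next contact, and hence to the contact itself by a diagonal argument. Lemma 15 propagates it through one merger at any time before $T$. There are finitely many mergers, so induction concludes. ∎

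**Illustrative example: iterated deconvolution.** When $V=0$, the parameter $\tau$ plays no role, and (1) iterates the maximum-likelihood estimator of a Gaussian mixing measure. Take $\tau=1/k$ and $t=1$. For nondegenerate data, if $\epsilon\to0$ and $\epsilon\log k\to\ell^2$, then $\mu^k$ converges to the centroid-linkage clustering of the data, stopped when all centroids are more than $\ell$ apart.

### 4.3 Application 3: Inverse gradient flow

The loss of [1] for a candidate potential $V'$ is

$$
\mathcal L^\sharp_{k,r}(V')=\int V'd\mu^{k+1}-\inf_\mu\Big\{\int V'd\mu+\frac1\tau W^2_{2,\epsilon}(\mu,\mu^k)+r\,\mathrm{KL}(\mu\mid\mu^{k+1})\Big\},
$$

where $r>0$ is the sharpening parameter. For a feature map $\phi:\mathbb R^d\to\mathbb R^p$, their recovery theorem assumes that $\mathbf M_k=\operatorname{Cov}_{\mu^{k+1}}(\phi)$ is invertible.

**Corollary 12 (Informative snapshots).** *Let $(\mu^k)$ be a trajectory of (1).*

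1. *From the collapse times of Corollary 4 onward, $\mathbf M_k=0$, and $\mathcal L^\sharp_{k,r}$ is constant for every $r>0$.*
2. *If $\tau\le\epsilon\le1$, then $\mathbf M_k$ is invertible for at most $C\epsilon^{-1-d/2}\exp(Cp^{-2/d}/\epsilon)$ indices $k\le T/\tau$.*
3. *Suppose that $V'$ satisfies the standing assumptions and has zero unsharpened gap at step $k$, meaning that $\mu^{k+1}$ also solves (1) for $V'$. Then $\nabla V'=\nabla V$ on $S_{k+1}$.*

*Proof.* (1) If $\mu^{k+1}$ is a Dirac mass, it is the only competitor with finite KL term.

(2) Invertibility requires $\#S_{k+1}>p$, which forces $s_{k+1}\le Cp^{-1/d}$. Apply Theorem 6.

(3) The optimal coupling of $\mu^{k+1}$ and $\mu^k$ does not depend on the potential. By Lemma 2, its conditional mean equals both $x+\frac\tau2\nabla V(x)$ and $x+\frac\tau2\nabla V'(x)$ almost everywhere. Continuity extends the equality to $S_{k+1}$. ∎

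At fixed $\epsilon$, the sharpened loss thus uses only a bounded number of the $T/\tau$ snapshots as $\tau\to0$. The unsharpened gap keeps identifying $\nabla V$ along the path of the surviving particle. This does not conflict with [1], whose theorem concerns one step and whose experiments sample the exact flow.

## 5 Conclusion

The entropic JKO scheme with product reference has a finite resolution $\sqrt{\epsilon\log(1/\tau)}$, below which it merges the population into particles. Comparing this length with the data gives three behaviors: total collapse, a coalescing particle system, and recovery of the gradient flow for thin supports. Condensation comes from the inequality $\sigma_{k+1}P_k\le\sigma_k$, which uses only the symmetry of the cost.

Two questions remain open. For diffuse data, Theorem 8 shows that $\mu_{0+}$ is atomic and lies below $\mu^0$ in convex order, but does not identify it. Also, Theorem 7 does not determine the consistency threshold for general densities. The uniform measure on an interval is the simplest unresolved case.

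## Appendix A. Expansion of a dilute step

This appendix proves Proposition 9. Write $U=U_k$, $\omega=\omega_k$, $P=P_k$ and $b_i=\sigma_k(\{y_i\})$. Since $s_k\ge\ell/3$, we have $n\le C$, and $\omega$ is exponentially small in $1/\epsilon$. Evaluating (2) at $y_i$ and using (5) gives

$$
b_i+\sum_jw_{ij}b_j\le1+C\tau/\epsilon.\tag{13}
$$

**Proof of (a).** By (3), each $x\in S_{k+1}$ is within $C\sqrt\epsilon$ of some $y_i$, and

$$
x-y_i=-\tfrac\tau2\nabla V(x)+\sum_{j\ne i}P(x,\{y_j\})(y_j-y_i).\tag{14}
$$

By (5) and (13), $P(x,\{y_j\})\le Ce^{-|x-y_j|^2/\epsilon}$, which is exponentially small for $j\ne i$. So (14) gives $|x-y_i|\le\epsilon$. This improves the previous bound to $P(x,\{y_j\})\le Cw_{ij}$, and (14) then gives $|x-y_i|\le C(U+\tau)$.

The variance of $P(x,\cdot)$ is at most $CU=o(\epsilon)$. By (4), no other point of $S_{k+1}$ lies within $\sqrt\epsilon$ of $x$. Successors are therefore unique.

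**Proof of (b).** The upper bound follows from (13). If $y_i$ has a successor $x_i$, then

$$
b_i=\frac{P(x_i,\{y_i\})}{K(x_i,y_i)}\ge(1-CU)e^{-C\tau/\epsilon}\ge1-C\omega.
$$

Summing over these $i$ gives the lower bound.

**Proof of (c).** Now $b_j=1+O(\omega)$ for every $j$. Summing (13) over $i$ gives the bound on $N_k$. By (a) and (5), $K(x_i,y_j)=(1+O(\omega))w_{ij}$ for $i\ne j$. This gives the estimate on $P$, and inserting it in (14) gives (10).

**Proof of (d).** Set $F_i=\sum_jw_{ij}(y_j-y_i)$. Convexity of the exponential, followed by (10) and the symmetry of $w$, gives

$$
\begin{aligned}
\epsilon(U_{k+1}-U)&\ge-\sum_{i,j}w_{ij}\big(|x_i-x_j|^2-|y_i-y_j|^2\big)\\
&=4\sum_i|F_i|^2+\tau\sum_{i,j}w_{ij}(y_i-y_j)\cdot\big(\nabla V(y_i)-\nabla V(y_j)\big)+O\big(\omega U(U+\tau)\big).
\end{aligned}
$$

Moreover,

$$
-2\sum_iF_i\cdot y_i=\sum_{i,j}w_{ij}|y_i-y_j|^2\ge\ell^2U/9,
$$

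so $\sum_i|F_i|^2\ge cU^2$ by Cauchy–Schwarz. The term involving $V$ is at least $-C\tau U$, and it is nonnegative if $V$ is convex. When $U\ge\kappa\tau$, the error term is $o(U^2)$. This proves (d), with $\kappa$ large in general and arbitrary in the convex case. ∎

## Appendix B. Free motion and binary mergers

This appendix proves the two lemmas that propagate tracking, as defined in the proof of Theorem 11. Both rely on the fact that distant parts of the support barely interact.

**Lemma 13 (Locality).** *Fix $g_0>0$. Suppose that $S_k$ is partitioned into compact groups $A_i$, and that the smallest distance between points of different groups is $g_k\ge g_0$. For small $\epsilon$, each point of $S_{k+1}$ is within $C\sqrt\epsilon$ of exactly one $A_i$. This partitions $S_{k+1}$ into groups $A_i'$, possibly empty. With $q_k=\exp(-(g_k^2-C\sqrt\epsilon)/\epsilon)$,*

$$
\operatorname{dist}(G(x),\operatorname{conv}A_i)\le q_k\qquad\text{for }x\in A_i',
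$$

$$
|\mu^{k+1}(A_i')-\mu^k(A_i)|\le q_k,\qquad\Big|\int_{A_i'}x\,d\mu^{k+1}-\int_{A_i}y\,d\mu^k\Big|\le q_k+C\tau.
$$

*If only one group is nonempty, we take $g_k=\infty$ and $q_k=0$.*

*Proof.* The first assertion follows from (3). For $x\in A_i'$, Lemma 5 and (5) give

$$
P_k(x,S_k\setminus A_i)\le C\epsilon^{-d/2}e^{-(g_k-C\sqrt\epsilon)^2/\epsilon}=:\tilde q.
$$

So the mean $G(x)$ is within $2R\tilde q$ of $\operatorname{conv}A_i$. Under the coupling $\mu^{k+1}(dx)P_k(x,dy)$, the events $\{x\in A_i'\}$ and $\{y\in A_i\}$ differ with probability at most $\tilde q$. Together with $G(x)=x+O(\tau)$, this bounds the last two differences by $\tilde q$ and $R\tilde q+C\tau$. Finally, $g_k\le2R$ whenever it is finite, so all prefactors are absorbed by the constant in $q_k$. ∎

**Lemma 14 (Free motion).** *Let $k_0$ track $(x_i,m_i)$ at time $t$. Suppose that $t+\delta\le T$, and that the points $\Phi_v(x_i)$ stay at mutual distances greater than $\ell$ for $v\in[0,\delta]$. Then any steps $k\ge k_0$ with $k\tau\to t+\delta$ track $(\Phi_\delta(x_i),m_i)$.*

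*Proof.* Group $S_{k_0}$ according to the nearest $x_i$, and propagate the groups by Lemma 13. Let $\rho_k$ be the largest distance from a point of group $i$ to $G^{-(k-k_0)}(x_i)$, over all $i$. Then $\rho_{k_0}=o(1)$.

For a small fixed $\eta>0$, the bound $\rho_k\le\eta$ implies $g_k\ge\ell+\eta$, and hence $q_k=o(\tau)$. Lemma 13 then gives $\rho_{k+1}\le(1+\tau\Lambda)(\rho_k+q_k)$. By induction, $\rho_k=o(1)$ throughout. The mass of each group changes by at most $\sum q_k=o(1)$. ∎

**Lemma 15 (Binary merger).** *Let $k_0$ track $(x_i,m_i)$ at time $t<T$, with all $m_i>0$. Suppose that $x_1,x_2$ is the unique closest pair, that $L=|x_1-x_2|\le\ell$, and that (12) holds if $L=\ell$. Then some steps $k_1\ge k_0$ track, at the same time $t$, the configuration in which this pair is merged at its barycenter.*

*Proof.* **Geometry.** Choose $\gamma>0$ such that all other pairs have squared distance at least $L^2+2\gamma$. Let $z=(1-\theta)x_1+\theta x_2$ and $z'$ lie on the segment $\Gamma=[x_1,x_2]$. Since $\max(\theta,1-\theta)^2\le1-\theta(1-\theta)$, we have for $j\ge3$

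$$
|z-x_j|^2=(1-\theta)|x_1-x_j|^2+\theta|x_2-x_j|^2-\theta(1-\theta)L^2\ge|z-z'|^2+2\gamma.
$$

Also $|x_i-x_j|^2\ge|z-z'|^2+2\gamma$ for distinct $i,j\ge3$.

Split $S_{k_0}$ into one group anchored at $\Gamma$ and one anchored at each $x_j$, $j\ge3$. Propagate the groups by Lemma 13, and call the first one $A^k$ at step $k$. Let $\rho_k$ be the largest distance from a point of $S_k$ to its anchor, so $\rho_{k_0}=o(1)$. By the inequalities above, for a small fixed $\eta>0$,

$$
\rho_k\le\eta\ \text{ and }\ \#A^k\ge2\quad\Longrightarrow\quad g_k^2\ge s_k^2+\gamma.
$$

**Interactions between groups.** By Theorem 6, summing over the steps at which these two conditions hold gives

$$
\sum q_k\le e^{-(\gamma-o(1))/\epsilon}\sum_ke^{-s_k^2/\epsilon}=o(1).\tag{15}
$$

The anchors are convex, so $\rho_{k+1}\le\rho_k+q_k+C\tau$. Fix $\delta>0$ with $C\delta<\eta$ and $t+\delta<T$. By induction, as long as $A^k$ has kept at least two points and $(k-k_0)\tau\le\delta$,

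$$
\rho_{k+1}\le C(k-k_0)\tau+o(1)\le\eta.\tag{16}
$$

**The pair merges.** Suppose, along a subsequence, that $\#A^k\ge2$ during this whole time window. If $L<\ell$, take $\eta$ small enough that $L+2\eta<\ell$. Then $s_k\le L+2\eta$ for about $\delta/\tau$ steps, contradicting (8).

If $L=\ell$, two points $x,x'\in A^{k+1}$ at distance at least $\ell-\eta$ lie within $4\eta$ of opposite endpoints of $\Gamma$. For small $\eta$, condition (12) gives $|G(x)-G(x')|\ge|x-x'|+c_0\tau$, with $c_0>0$ depending on the configuration. By Lemma 13,

$$
\operatorname{diam}A^{k+1}\le\max\{\ell-\eta,\ \operatorname{diam}A^k-c_0\tau+2q_k\}.
$$

Since $\operatorname{diam}A^{k_0}\le\ell+o(1)$, (15) yields $s_k\le\ell-\min(\eta,c_0\delta/2)+o(1)$ on the second half of the window. This again contradicts (8).

**The outcome.** Let $k_1$ be the first step with $\#A^{k_1}\le1$. Since $\delta$ can be taken arbitrarily small, $(k_1-k_0)\tau\to0$, and (16) gives $\rho_{k_1}\to0$. By Lemma 13 and (15), the mass and first moment of each group have changed by $o(1)$. As $m_1+m_2>0$, the set $A^{k_1}$ is a single point, and it converges to $(m_1x_1+m_2x_2)/(m_1+m_2)$. ∎
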